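# AJIVE under unknown noise: a sharp error bound and an unavoidable error floor

Claude

*Autonomous unpublished manuscript*

**Abstract.** AJIVE is a two-stage spectral method for estimating the subspace shared by $K$ noisy low-rank matrices. For i.i.d. Gaussian noise, Yang and Ma bounded its error by a term of order $K^{-1/2}$ plus a floor that does not decrease with $K$, and asked whether every estimator has such a floor. We first strengthen their theorem. Our bound has no logarithmic factor, no condition number, no signal-to-noise assumption and no restriction on $K$, and it allows heteroskedastic, correlated sub-Gaussian noise.

We then show that the floor is information-theoretic as soon as the noise variances are known only up to a factor $1+\delta$. Two different shared subspaces can generate the same data distribution, however large $K$ is. As a result, for fixed $\delta>0$, unmodified AJIVE is minimax rate-optimal at every signal-to-noise ratio. Finally, when each matrix is individually informative, we determine the minimax rate up to universal constants, simultaneously for all $\delta\in[0,1]$ and up to exponentially many matrices. The optimal floor is proportional to $\delta$.

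## 1 Introduction

When several data sets are recorded on the same subjects, one often wants to separate the variation they have in common from the variation specific to each. The JIVE model of Lock et al. [LHMN13] describes this situation by

$$A_k=U^\star V_k^{\star\top}+U_k^\star W_k^{\star\top}+E_k\in\mathbb R^{n\times d_k},\qquad 1\le k\le K. \tag{1}$$

The columns of $U^\star$ span the shared subspace, those of $U_k^\star$ span a subspace unique to the $k$-th matrix, and $E_k$ is noise. A standard estimator of the shared subspace is AJIVE [FJHM18].

Yang and Ma [YM25] analyzed AJIVE under i.i.d. $\mathcal N(0,\sigma^2)$ noise. Consider bounded ranks, well-conditioned signals and $d_k\asymp n$. Let $\sigma_{\min}$ be the signal strength, put $\epsilon=\sigma\sqrt n/\sigma_{\min}$, and let $\theta$ measure the misalignment of the unique subspaces. For small enough $\epsilon$ their bound is, up to logarithms,

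$$\epsilon\sqrt{\frac1K+\frac1{nK\theta}}+\frac{\epsilon^2}{\theta(1\wedge K\theta)}. \tag{2}$$

Their minimax lower bound matches only the first term. Subsequent work [LL25, SYM26] traces the second term to a bias of the algorithm and, for $K=2$, corrects it. Two questions remain.

- **Unknown noise.** All these analyses assume that the entries of a matrix have a common noise variance. AJIVE never uses this information. How does it perform without the assumption?
- **Status of the floor.** None of their minimax lower bounds stays positive as $K\to\infty$. Can the floor $\epsilon^2/\theta$ be forced on every estimator?

**Our contributions.** We answer both questions.

- **A sharp guarantee for AJIVE.** Theorem 1 implies the main theorem of [YM25]. It removes the logarithms, the condition number, a product of ranks, the factor $(1\wedge K\theta)^{-1}$ and the signal-to-noise conditions. It also covers a much larger class of noise.
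- **An information-theoretic floor.** Suppose the noise entries are independent Gaussians with unknown variances in $[\sigma^2,(1+\delta)\sigma^2]$. Theorem 2 shows that every estimator has error at least of order $1\wedge\delta\epsilon^2/\theta$, for every $K$. For fixed $\delta>0$, AJIVE is therefore optimal at low as well as high signal-to-noise ratio (SNR).
- **The dependence on $\delta$.** A variant of AJIVE that uses a nominal noise covariance matches our lower bounds uniformly in $\delta$ (Theorem 3). In the setting of (2), with $\epsilon$ and $n^{-1}\log K$ below a small constant, the minimax rate is

$$1\wedge\left[\epsilon\sqrt{\frac1K+\frac1{nK\theta}}+\frac{\epsilon^2}{\theta}\left(\frac1{\sqrt{nK}}+\delta\right)\right]. \tag{3}$$

### 1.1 Related work

**Theory for JIVE.** Li and Lyu [LL25] refine and reweight the analysis of AJIVE. They show that its bias shrinks for nearly orthogonal or sign-symmetric loadings, and they prove a lower bound of order $\epsilon^2$ for AJIVE itself in a rank-one setting with constant $\theta$.

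Song, Yang and Ma [SYM26] treat two matrices with i.i.d. Gaussian noise of known variance. Their bias-corrected estimator is minimax optimal for comparable ranks, and they discovered the term $\epsilon^2/(\theta\sqrt n)$. Thus the case $K=2$, $\delta=0$ of (3) is theirs. Our lower bounds use their idea of hiding the direction in which the unique subspaces differ. Both papers also exploit unequal signal strengths, which we do not. Other shared-subspace models are studied in [MM24, Agt26].

**Subspace estimation from one matrix.** Optimal rates under i.i.d. noise are given in [CZ18], and expansions of spectral projectors in [Xia21]. Unequal row variances are known to bias the SVD, and HeteroPCA [ZCW22] removes this bias under an incoherence condition. The floor $\delta\epsilon^2/\theta$ has a different origin, in unequal column variances. It is closer to the non-identifiability of Gaussian errors-in-variables regression [Rei50].

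**Debiasing by imaginary noise.** Cancelling Gaussian measurement error by adding imaginary Gaussian noise is an idea from [Ste89, SC95]. Section 5 applies it to both stages of AJIVE and quantifies the effect of a wrong covariance.

**Notation.** We write $\|\cdot\|$ for the spectral norm, $M^+$ for the pseudoinverse and $\mathcal O^{n\times r}$ for the real matrices with orthonormal columns. For complex matrices, $\top$ is the transpose without conjugation and $*$ is the adjoint. The letters $C,c$ and the symbols $\lesssim,\asymp$ refer to universal constants. A matrix is $O(x)$ if its norm is at most $Cx$.

## 2 Background

### 2.1 Observation model

In (1), $U^\star\in\mathcal O^{n\times r}$ with $r\ge1$, $U_k^\star\in\mathcal O^{n\times r_k}$, and $U^{\star\top}U_k^\star=0$. The signal $A_k^\star=A_k-E_k$ is deterministic and has rank $r+r_k$. Its nonzero singular values are at least $\sigma_{\min}$, with no upper bound. Put

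$$d=\max_kd_k,\qquad r_{\rm avg}=\frac1K\sum_kr_k,\qquad m=r+r_{\rm avg}.$$

**Assumption 1.** The matrices $E_k$ are independent, and $\mathrm{vec}(E_k)=\Phi_k\xi_k$. Here $\Phi_k$ is deterministic with $\|\Phi_k\|\le\sigma$, and $\xi_k$ has independent centered coordinates with sub-Gaussian ($\psi_2$) norm at most $2$.

This includes independent sub-Gaussian entries with unequal variances, and every centered Gaussian law with covariance at most $\sigma^2I$. Two quantities summarize the noise:

$$\omega=\frac{\sigma}{\sigma_{\min}}+\frac{\sigma^2\sqrt d}{\sigma_{\min}^2},\qquad h=\max_k\min_{\gamma\in\mathbb R}\big\|\mathbb E[E_kE_k^\top]-\gamma I_n\big\|. \tag{4}$$

The number $\omega\sqrt n$ is the usual error in estimating the column space of one matrix. We have $h=0$ whenever each $E_k$ has i.i.d. rows, whatever the covariance within a row.

### 2.2 Identifiability of the shared subspace

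As in [YM25], we assume that the unique subspaces are $\theta$-misaligned for some $\theta\in(0,1]$:

$$\Big\|\frac1K\sum_{k=1}^KU_k^\star U_k^{\star\top}\Big\|\le1-\theta. \tag{5}$$

Then $\mathrm{col}(U^\star)=\bigcap_k\mathrm{col}(A_k^\star)$. The target is $P=U^\star U^{\star\top}$, and for an estimate $\widehat U$ we write $\widehat P=\widehat U\widehat U^\top$.

### 2.3 The AJIVE estimator

> **Algorithm 1 (AJIVE).** Input: $\{A_k\}$, $r$, $\{r_k\}$.
> 1. For each $k$, form the projector $\widetilde P_k$ onto the leading $r+r_k$ left singular vectors of $A_k$.
> 2. Return the leading $r$ eigenvectors $\widehat U$ of $\sum_k\widetilde P_k$.

Ties are broken arbitrarily.

## 3 Performance guarantees of AJIVE

The following theorem is proved in Appendix A.

**Theorem 1.** *Under Assumption 1 and (5), the output of Algorithm 1 satisfies, for every $q\ge1$,*

$$\big(\mathbb E\|\widehat P-P\|^q\big)^{1/q}\le C\left[\omega\sqrt{\frac nK+\frac{m+q}{K\theta}}+\frac{(n+q)\,\omega^2}{\theta}+\frac{h}{\sigma_{\min}^2\sqrt\theta}\right]. \tag{6}$$

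*In particular, with probability at least $1-e^{-q}$, the error $\|\widehat P-P\|$ is at most $e$ times the right-hand side.*

**Comparison with earlier guarantees.** Let the noise be i.i.d. Gaussian, let $N=n\vee d$, and let $\kappa=\max_k\|A_k^\star\|/\sigma_{\min}$. Theorem 1 of [YM25] assumes $n\gtrsim\log N$ and two SNR conditions. With probability $1-O(KN^{-10})$, it bounds the error by a constant times

$$\log^{5/2}N\left[\frac{\sigma}{\sigma_{\min}}\sqrt{\frac nK+\frac m{K\theta}+\frac{r\,r_{\rm avg}}{K\theta}\wedge\frac r{K^2\theta^2}}+\frac{\kappa^2\sigma^2(n+\sqrt{nd})}{\sigma_{\min}^2\,\theta\,(1\wedge K\theta)}\right].$$

Take $h=0$ and $q=10\log N$ in (6), and recall that the error never exceeds one. For $n\gtrsim\log N$ we get, with probability $1-N^{-10}$,

$$\|\widehat P-P\|\lesssim\frac{\sigma}{\sigma_{\min}}\sqrt{\frac nK+\frac{m+\log N}{K\theta}}+\frac{\sigma^2(n+\sqrt{nd})}{\sigma_{\min}^2\,\theta}.$$

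This implies the earlier bound, and the failure probability no longer grows with $K$.

Compared with [LL25, Theorem 1], the expectation form of (6) has no factor $\sqrt{\max_k(r+r_k)\log n}$ in the first term, and it needs no conditions on $\kappa$, $\theta$ or the SNR. Their second-order term is smaller when $K$ is large and the shared and unique loadings are nearly orthogonal.

**The SNR needed when $K=O(1)$.** For $d\asymp n$, Theorem 1 gives consistency when $\sigma\sqrt n/\sigma_{\min}\ll\sqrt\theta$. The condition in [YM25] has $\theta$ in place of $\sqrt\theta$, and a testing argument there suggests that it is necessary. That argument discards the vector $(I-uu^\top)A_2u$, in their notation, whose mean has norm of order $\sqrt\theta$ under their alternative. It therefore does not rule out the weaker condition.

## 4 Minimax lower bounds

In this section $d_k=d$ and $r_k=r'\ge1$ for all $k$, so $m=r+r'$. Let $\Theta$ be the set of signals of Section 2 with given $\sigma_{\min}$ and $\theta$. For $\delta\in[0,1]$, let $\mathcal N_\delta$ be the set of noise laws with independent centered Gaussian entries whose variances lie in $[\sigma^2,(1+\delta)\sigma^2]$. Define

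$$\mathcal M_\delta=\inf_{\widehat P}\ \sup_{\Theta\times\mathcal N_\delta}\mathbb E\|\widehat P-P\|.$$

The estimator may be randomized and may know $\sigma,\delta,\sigma_{\min},\theta$ and the ranks. The next theorem is proved in Appendix B.

**Theorem 2.** *Let $K\ge2$, $\theta\le1/6$, $d\ge m$ and $n\ge C_0m$, where $C_0$ is a large universal constant.*

*(a) With no further assumption,*

$$\mathcal M_\delta\gtrsim1\wedge\left[\frac{\sigma}{\sigma_{\min}}\sqrt{\frac nK+\frac m{K\theta}}+\frac{\delta\sigma^2n}{\sigma_{\min}^2\theta}\right].$$

*(b) If $d\ge C_0(m+\log K)$, then*

$$\mathcal M_\delta\gtrsim1\wedge\left[\omega\sqrt{\frac nK+\frac m{K\theta}}+\frac{\delta\sigma^2d}{\sigma_{\min}^2\sqrt\theta}\right].$$

*(c) If $d\ge C_0(m+\log K)$ and $n\omega^2\le1$, then*

$$\mathcal M_\delta\gtrsim1\wedge\frac{\omega^2}{\theta}\sqrt{\frac{nm}K}.$$

The first terms in (a) and (b) appear in [YM25] for $r=r'\ge8$. For $K=2$ and comparable ranks, (c) is in [SYM26]. The main new content is the two terms containing $\delta$, which do not depend on $K$.

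**Corollary 1 (optimality of AJIVE at every SNR).** *In the setting of Theorem 2, suppose that $d\le n/\sqrt\theta$ or $d\ge C_0(m+\log K)$. Put*

$$\mathcal F=1\wedge\left[\frac{\sigma}{\sigma_{\min}}\sqrt{\frac nK+\frac m{K\theta}}+\frac{\sigma^2}{\sigma_{\min}^2}\Big(\frac n\theta+\frac d{\sqrt\theta}\Big)\right].$$

*Then AJIVE has risk at most $C\mathcal F$ on $\Theta\times\mathcal N_\delta$, and $\mathcal M_\delta\ge c\,\delta\mathcal F$.*

*Proof.* The lower bound follows from (a) if $d\le n/\sqrt\theta$, and from (a) and (b) otherwise. For the upper bound, apply Theorem 1 with $q=1$, noise level $\sqrt2\sigma$ and $h\le d\sigma^2$. Let $f$ be the second summand in $\mathcal F$; we may assume $f\le1$. The terms of (6) arising from the second part of $\omega$ are absorbed, because

$$\frac{\sigma^2\sqrt{nd/\theta}}{\sigma_{\min}^2}\le f,\qquad\frac{\sigma^4nd}{\sigma_{\min}^4\theta}\le f^2\le f.\qquad\square$$

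**Why more matrices do not help.** Take $r=r'=1$ and small $\theta$. All the signal planes are then close to one plane, and the shared direction is the axis about which they tilt. If the tilts point in random directions, they add to each row a rank-one covariance of size $\theta\sigma_{\min}^2/n$. Turning the axis by an angle $\beta$ changes this covariance by about $\beta\theta\sigma_{\min}^2/n$. Unknown noise variances can cancel the change exactly as long as it is at most $\delta\sigma^2$. Solving for $\beta$ gives the floor in (a).

## 5 Performance guarantees of a covariance-aided spectral estimator

Corollary 1 leaves a gap when $\delta$ is small. We close it with an estimator that uses what is known about the noise.

### 5.1 AJIVE with imaginary noise

Suppose we are given a nominal covariance $\Omega_k^0$ for $\mathrm{vec}(E_k)$.

> **Algorithm 2.** Input: $\{A_k\}$, $r$, $\{r_k\}$, $\{\Omega_k^0\}$.
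> 1. Independently draw $E_k'$ with $\mathrm{vec}(E_k')\sim\mathcal N(0,\Omega_k^0)$.
> 2. Let $\Pi_k$ be the spectral (Riesz) projector of $(A_k+iE_k')(A_k+iE_k')^\top$ for its $r+r_k$ eigenvalues of largest modulus. If a tie leaves this undefined, set $\Pi_k=\widetilde P_k$.
> 3. Let $\widehat X\in\mathbb C^{n\times r}$ hold the right singular vectors of $\widehat L=I-K^{-1}\sum_k\Pi_k$ for its $r$ smallest singular values.
> 4. Return the leading $r$ eigenvectors $\widehat U$ of $\mathrm{Re}(\widehat X\widehat X^*)$.

With $\Omega_k^0=0$ this is AJIVE. The algorithm does not use $\delta$, $\theta$ or $\sigma_{\min}$.

### 5.2 Performance guarantees

**Theorem 3.** *Assume (5). Let the $E_k$ be independent centered Gaussian matrices whose covariances $\Omega_k$ satisfy*

$$0\preceq\Omega_k^0\preceq\sigma^2I,\qquad\Omega_k^0\preceq\Omega_k\preceq\Omega_k^0+\delta\sigma^2I$$

*for some $\delta\in[0,1]$. Suppose $K\le e^n$ and $n\omega^2\le c_0$, where $c_0$ is a small universal constant. Then Algorithm 2 satisfies $\mathbb E\|\widehat P-P\|\le C\mathcal R_\delta$, where*

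$$\mathcal R_\delta=\omega\sqrt{\frac nK+\frac m{K\theta}}+\frac{\omega^2}{\theta}\sqrt{\frac{nm}K}+\frac{\delta\sigma^2}{\sigma_{\min}^2}\Big(\frac n\theta+\frac d{\sqrt\theta}\Big). \tag{7}$$

The proof is in Appendix C. Every term of (7) appears in Theorem 2, so the choice $\Omega_k^0=\sigma^2I$ gives the minimax rate.

**Corollary 2.** *In the setting of Theorem 2, suppose $n\wedge d\ge C_0(m+\log K)$ and $n\omega^2\le c_0$. Then $\mathcal M_\delta\asymp1\wedge\mathcal R_\delta$, uniformly over $\delta\in[0,1]$.*

**What causes the floor.** Theorem 3 allows any heteroskedastic or correlated $\Omega_k^0$, and its bound has no floor when $\delta=0$. In this range of $K$, the floor therefore comes from uncertainty about the covariance. For example, take $d\asymp n$, $\theta\asymp1$ and $\epsilon=\sigma\sqrt n/\sigma_{\min}$. The minimax rate is then $\epsilon/\sqrt K+\delta\epsilon^2$, and further matrices stop helping at $K\asymp(\delta\epsilon)^{-2}$.

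## 6 Discussion

The non-diminishing term in the AJIVE bound is the minimax cost of not knowing the noise variances. When they are known up to a constant factor, no method improves the worst-case rate of AJIVE. When they are known up to a factor $1+\delta$, the floor can be multiplied by $\delta$, and this is the best possible.

Some questions remain open. Theorem 3 needs Gaussian noise, individually informative matrices and $K\le e^n$. Also, the instances behind our two floors are aligned with the coordinate axes. This is immaterial for the class $\sigma^2I\preceq\Omega_k\preceq(1+\delta)\sigma^2I$, which is rotation invariant and for which both corollaries hold unchanged. With independent entries and incoherent signals, however, a smaller floor may be attainable.

## References

[Agt26] J. Agterberg. Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483, 2026.

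[CZ18] T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 2018.

[FJHM18] Q. Feng, M. Jiang, J. Hannig and J. S. Marron. Angle-based joint and individual variation explained. *J. Multivariate Anal.* 166, 2018.

[LHMN13] E. F. Lock, K. A. Hoadley, J. S. Marron and A. B. Nobel. Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Ann. Appl. Stat.* 7, 2013.

[LL25] J. Li and Z. Lyu. Spectral joint subspace estimation for heterogeneous multi-view data: geometry and reweighting. arXiv:2512.02866, 2025, revised 2026.

[Mas07] P. Massart. *Concentration Inequalities and Model Selection.* Springer, 2007.

[MM24] Z. Ma and R. Ma. Optimal estimation of shared singular subspaces across multiple noisy matrices. arXiv:2411.17054, 2024.

[Rei50] O. Reiersøl. Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 1950.

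[SC95] L. A. Stefanski and J. R. Cook. Simulation-extrapolation: the measurement error jackknife. *J. Amer. Statist. Assoc.* 90, 1995.

[Ste73] G. W. Stewart. Error and perturbation bounds for subspaces associated with certain eigenvalue problems. *SIAM Rev.* 15, 1973.

[Ste89] L. A. Stefanski. Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* 18, 1989.

[SYM26] X. Song, Y. Yang and C. Ma. Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617, 2026.

[Ver18] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[Xia21] D. Xia. Normal approximation and confidence region of singular subspaces. *Electron. J. Stat.* 15, 2021.

[YM25] Y. Yang and C. Ma. Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336, 2025.

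[ZCW22] A. R. Zhang, T. T. Cai and Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. *Ann. Statist.* 50, 2022.

## A Proof of Theorem 1

Rescale so that $\sigma_{\min}=1$. Let $P_k$ be the projector onto $\mathrm{col}(A_k^\star)$, and let $V_k$ hold the $r+r_k$ right singular vectors of $A_k^\star$. Put

$$Q=I-P,\qquad Q_k=I-P_k,\qquad L=\frac1K\sum_kQ_k.$$

By (5), $L\succeq\theta Q$ and $\ker L=\mathrm{col}(U^\star)$. Let $\mathcal S$ be the span of the eigenvectors of $L$ with eigenvalue below $1/2$. Since $I-L\succeq0$ has trace $m$, we have $\dim\mathcal S\le2m$.

Let $T$ be $K^{-1/2}$ times the vertical stack of the $Q_k$, so that $T^\top T=L$. Factoring through $T^\top$ shows that, for real $S$ and real or complex $X_k$,

$$\Big\|S\,\frac1K\sum_kQ_kX_k\Big\|\le\|SLS^\top\|^{1/2}\Big(\frac1K\sum_k\|X_k\|^2\Big)^{1/2}. \tag{8}$$

We need three lemmas, whose proofs follow the main argument. The first is deterministic and handles the second stage of AJIVE.

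**Lemma 1.** *Let $\eta^2=K^{-1}\sum_k\|\widetilde P_k-P_k\|^2$. Then*

$$\|\widehat P-P\|\le\Big\|L^+\frac1K\sum_kQ_k\widetilde P_kU^\star\Big\|+\frac{4\eta^2}\theta.$$

The second lemma expands the first stage without a condition number. We allow complex perturbations for use in Appendix C. Let $M=U\Lambda V^\top$ be the compact SVD of a real matrix of rank $p$, with $\Lambda\succeq I$. For $z=(Y,D)$ with $Y\in\mathbb C^{n\times p}$ and $D=D^\top\in\mathbb C^{n\times n}$, put $|z|=\|Y\|+\|D\|$ and

$$G(z)=MM^\top+Y\Lambda U^\top+U\Lambda Y^\top+D,$$

$$B(z)=(I-UU^\top)(Y\Lambda^{-1}+DU\Lambda^{-2})U^\top.$$

Note that $\|B(z)\|\le|z|$ and $(M+F)(M+F)^\top-\gamma I=G(FV,\,FF^\top-\gamma I)$.

**Lemma 2.** *If $|z|<1/20$, then $G(z)$ has $p$ eigenvalues of modulus above $1/2$, and the others have modulus below $1/2$. The spectral projector $\Pi(z)$ of the first group is holomorphic in $z$, and*

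$$\Pi(z)=UU^\top+B(z)+B(z)^\top+O(|z|^2). \tag{9}$$

*For real $z$, the first group consists of the $p$ largest eigenvalues.*

The third lemma collects concentration bounds. Write $D_k=E_kE_k^\top-\mathbb E[E_kE_k^\top]$.

**Lemma 3.** *Let Assumption 1 hold and let $u\ge1$. Let $a_k,b_k,b_k'$ be deterministic vectors with $K^{-1}\sum_k\|a_k\|^2\le v$ and $\|b_k\|,\|b_k'\|\le1$. With probability at least $1-e^{-u}$,*

$$\Big|\frac1K\sum_ka_k^\top E_kb_k\Big|\lesssim\sigma\sqrt{\frac{vu}K},\qquad\Big|\frac1K\sum_ka_k^\top D_kb_k'\Big|\lesssim\sigma^2\sqrt{\frac vK}\,\big(\sqrt{du}+u\big). \tag{10}$$

*For each fixed $k$, with probability at least $1-e^{-u}$,*

$$\|E_kV_k\|\lesssim\sigma\sqrt{n+u},\qquad\|D_k\|\lesssim\sigma^2\big(\sqrt{d(n+u)}+n+u\big). \tag{11}$$

We repeatedly use the following *net argument* [Ver18, Section 4.4]. The norm of a bilinear form on two real spaces of dimension at most $\ell$ is at most twice its maximum over two $1/4$-nets of size at most $9^\ell$. So a tail bound for fixed unit vectors gives a norm bound once $u$ is replaced by $C(\ell+u)$.

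We now prove the theorem. Since the error is at most one, we may assume that the bracket in (6) is at most one.

**Linearization.** Choose $\gamma_k$ attaining the minimum in (4), and set

$$e_k=\|E_kV_k\|+\|E_kE_k^\top-\gamma_kI\|,$$

$$B_k=Q_kE_kA_k^{\star+}+Q_k(E_kE_k^\top-\gamma_kI)(A_k^\star A_k^{\star\top})^+.$$

Lemma 2 gives $\widetilde P_k-P_k=O(e_k)$ and $\widetilde P_k-P_k=B_k+B_k^\top+O(e_k^2)$ when $e_k<1/20$. Both statements are trivial when $e_k\ge1/20$. Since $Q_kP_k=Q_kB_k^\top=0$, Lemma 1 yields

$$\|\widehat P-P\|\le\Big\|L^+\frac1K\sum_kB_kU^\star\Big\|+\frac C{K\theta}\sum_ke_k^2. \tag{12}$$

**The remainder.** By (11) and $\sigma\le\omega$,

$$\|e_k\|_{L^{2q}}\lesssim h+\omega\sqrt{n+q}+\omega^2(n+q)\lesssim h+\omega\sqrt{n+q}.$$

By Minkowski's inequality, the last term of (12) has $L^q$ norm at most $C(h^2+(n+q)\omega^2)/\theta$. Moreover $h^2/\theta\le h/\sqrt\theta$.

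**The linear term.** By (8) with $S=L^+$, the mean of $L^+K^{-1}\sum_kB_kU^\star$ has norm at most $h/\sqrt\theta$. Call its centered part $Z$. For unit vectors $x,y$, the scalar $x^\top Zy$ is a sum of the two expressions in (10), with $a_k=Q_kL^+x$ and $v=x^\top L^+x$.

We have $v\le1/\theta$ for $x\in\mathcal S$, and $v\le2$ for $x\in\mathcal S^\perp$. Apply the net argument separately on $\mathcal S\times\mathbb R^r$ and $\mathcal S^\perp\times\mathbb R^r$. With probability at least $1-e^{-u}$,

$$\|Z\|\lesssim\omega\sqrt{\frac{m+u}{K\theta}}+\omega\sqrt{\frac{n+u}K}+\frac{\sigma^2(n+u)}{\sqrt{K\theta}}.$$

The last term is at most $(n+u)\omega^2/\theta$. Integrating this tail and substituting in (12) proves (6). The probability statement is Markov's inequality. $\square$

### A.1 Proof of Lemma 1

Define $\widehat T$ like $T$, with $I-\widetilde P_k$ in place of $Q_k$. Then $\Delta=\widehat T-T$ satisfies $\|\Delta\|\le\eta$. The columns of $\widehat U$ are the bottom $r$ right singular vectors of $\widehat T$, and $TU^\star=0$. The Courant–Fischer theorem gives $\|\widehat T\widehat U\|\le\|\widehat TU^\star\|\le\eta$. Hence

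$$\|\widehat T^\top\widehat T\widehat U\|\le\eta^2,\qquad\sqrt\theta\,\|Q\widehat U\|\le\|T\widehat U\|\le2\eta.$$

Now multiply the identity

$$L\widehat U=\widehat T^\top\widehat T\widehat U-\Delta^\top\widehat T\widehat U-T^\top\Delta Q\widehat U-T^\top\Delta P\widehat U$$

by $L^+$. The left side becomes $Q\widehat U$, whose norm is $\|\widehat P-P\|$. Since $\|L^+\|\le1/\theta$ and $\|L^+T^\top\|\le\theta^{-1/2}$, the first three terms on the right contribute at most $\eta^2/\theta$, $\eta^2/\theta$ and $2\eta^2/\theta$. Finally, $-T^\top\Delta P=K^{-1}\sum_kQ_k\widetilde P_kP$. $\square$

### A.2 Proof of Lemma 2

We use a rescaled form of the fixed-point method of [Ste73]. Work in an orthonormal basis that extends $U$, and put $e=|z|$. The blocks of $G=G(z)$ are $G_{11}=\Lambda(I+J)\Lambda$, $G_{21}=G_{12}^\top=R\Lambda$ and $G_{22}=D_{22}$, where

$$J=\Lambda^{-1}Y_1+Y_1^\top\Lambda^{-1}+\Lambda^{-1}D_{11}\Lambda^{-1},\qquad R=Y_2+D_{21}\Lambda^{-1}.$$

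Thus $\|J\|\le2e$ and $\|R\|\le e$. The range of $\binom IX$ is invariant under $G$ if $G_{21}+G_{22}X=X(G_{11}+G_{12}X)$. For $\|X\|\le1$ this equation reads

$$X=(R+D_{22}X\Lambda^{-1})\,(I+J+R^\top X\Lambda^{-1})^{-1}\Lambda^{-1}.$$

On the unit ball, the right side has norm at most $2e/(1-3e)\le3e$. Its Lipschitz constant is at most $e/(1-3e)+2e^2/(1-3e)^2<1$. So there is a fixed point, and the equation shows that $\|X\|\le\|X\Lambda\|\le3e$ and $X=R\Lambda^{-1}+O(e^2)$.

The matrix $G$ is similar to a block triangular matrix with diagonal blocks $G_{11}+G_{12}X$ and $G_{22}-XG_{12}$. The first has an inverse of norm at most $(1-3e)^{-1}$. The second equals $D_{22}-X\Lambda R^\top$ and has norm at most $e+3e^2$. This proves the claim about the eigenvalues.

Consequently $I-\Pi(z)$ is the Riesz integral of the resolvent over the circle of radius $1/2$. It is therefore holomorphic and symmetric. A symmetric idempotent is determined by its range, so

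$$\Pi(z)=\binom IX(I+X^\top X)^{-1}\begin{pmatrix}I&X^\top\end{pmatrix},$$

which gives (9). For real $z$ we have $G_{11}\succeq(1-2e)I$, so the $p$ largest eigenvalues of $G$ exceed $1/2$. $\square$

### A.3 Proof of Lemma 3

Let $\xi$ be the concatenation of the $\xi_k$. The first sum in (10) is a linear form in $\xi$ whose coefficient vector has norm at most $\sigma\sqrt{v/K}$.

The second sum is a centered quadratic form in $\xi$. Its matrix is block diagonal, with blocks $K^{-1}\Phi_k^\top(I_{d_k}\otimes a_kb_k'^\top)\Phi_k$. This matrix has Frobenius norm at most $\sigma^2\sqrt{dv/K}$ and spectral norm at most $\sigma^2\sqrt{v/K}$.

The Hoeffding and Hanson–Wright inequalities [Ver18, Theorems 2.6.3 and 6.2.1] now give (10). The case $K=1$ and the net argument give (11). $\square$

## B Proof of Theorem 2

Rescale so that $\sigma=1$. Write $s=\sigma_{\min}$, $n'=\lfloor n/3\rfloor$ and $\tau^2=12\theta\le2$. It suffices to prove the bound for each summand separately. Unless stated otherwise, a signal entry is zero and a noise entry has variance one.

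**Reduction to testing.** We construct priors $\pi_0,\dots,\pi_M$, with $M\ge1$, and projectors $P^{(j)}$ with three properties.

1. With $\pi_j$-probability at least $0.95$, the parameter lies in $\Theta\times\mathcal N_\delta$ and has shared projector $P^{(j)}$.
2. $\|P^{(j)}-P^{(l)}\|\ge\beta$ for $j\ne l$.
3. The marginal laws of the data satisfy $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le\frac12\log(M+1)$.

Birgé's lemma [Mas07, Corollary 2.18] states that disjoint events $\mathcal A_j$ obey

$$\min_j\mathbb P_j(\mathcal A_j)\le\frac{2e}{2e+1}\vee\frac{M^{-1}\sum_{j\ge1}\mathrm{KL}(\mathbb P_j\|\mathbb P_0)}{\log(M+1)}.$$

So for every estimator there is a $j$ with $\mathbb P_j(\|\widehat P-P^{(j)}\|\ge\beta/2)\ge0.15$. Removing the exceptional prior mass gives $\mathcal M_\delta\ge\beta/20$.

**Checking property 1.** For the signal strength we use the following standard fact. A standard Gaussian $p\times d'$ matrix with $d'\ge16p$ has smallest singular value at least $\sqrt{d'}/2$, except with probability $e^{-d'/32}$. If $d'\ge d/2$ and $d\ge C_0(m+\log K)$, the total failure probability over $K$ matrices is at most $1/40$.

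For the misalignment we use the next lemma, proved in Section B.4.

**Lemma 4.** *Let $Z$ have $\ell\le r'$ orthonormal columns. Let $H_1,\dots,H_K$ be i.i.d., either uniform on $\mathcal O^{n'\times\ell}$ or, for $\ell=1$, distributed as $\mathcal N(0,I_{n'}/n')$. With probability at least $39/40$, the column spaces of $\binom Z{\tau H_k}$ are $\theta$-misaligned.*

**Padding.** In Sections B.1 and B.2 we build a core with one shared and one unique direction. To obtain ranks $r,r'$, append a deterministic block on new rows and $m-2$ new columns. The block is $s$ times a matrix with orthonormal columns. Of these columns, $r-1$ are common to all $k$. The other $r'-1$ alternate, with the parity of $k$, between two orthogonal subspaces.

This block uses at most $2m$ rows and is the same under both priors. Its averaged unique projector has norm at most $2/3\le1-\theta$. So padding preserves properties 1–3.

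### B.1 The floor $\delta n/(s^2\theta)$

Let $a=s^2\tau^2/n'$ and $\beta=1\wedge(\delta/a)$. Define unit vectors

$$z_0=\Big(\sqrt{\tfrac{1+\beta}2},\sqrt{\tfrac{1-\beta}2}\Big)^\top,\qquad z_1=\Big(\sqrt{\tfrac{1-\beta}2},\sqrt{\tfrac{1+\beta}2}\Big)^\top,$$

so that $z_0z_0^\top-z_1z_1^\top=\mathrm{diag}(\beta,-\beta)$. Under $\pi_j$, the core of $A_k^\star$ is

$$s\binom{I_2}{\tau H_kz_j^\top}\in\mathbb R^{(2+n')\times2},\qquad H_k\overset{\rm iid}\sim\mathcal N(0,I_{n'}/n').$$

Its singular values are always at least $s$. Its column space is spanned by the shared vector $\binom{z_j^\perp}0$ and the unique vector $\binom{z_j}{\tau H_k}$, which are orthogonal. The two shared projectors are at distance $\beta$.

In the lower $n'$ rows, give the two columns noise variances $(1,1+a\beta)$ under $\pi_0$ and $(1+a\beta,1)$ under $\pi_1$. These are admissible since $a\beta\le\delta$, so Lemma 4 gives property 1.

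The top two observed rows have the same law under both priors. The lower observed rows are independent centered Gaussian vectors, and their covariances agree:

$$a\,z_0z_0^\top+\mathrm{diag}(1,1+a\beta)=a\,z_1z_1^\top+\mathrm{diag}(1+a\beta,1).$$

Hence $\mathbb P_0=\mathbb P_1$ for every $K$, and $\mathcal M_\delta\gtrsim\beta\asymp1\wedge\delta n/(s^2\theta)$.

### B.2 The floor $\delta d/(s^2\sqrt\theta)$

Let $w\in\mathbb R^3$ be a unit vector orthogonal to $\mathbf 1=(1,1,1)^\top$. Put

$$\nu_k=\mathbf 1+(-1)^k\sqrt{6\theta}\,w,\qquad S_k(w)=\mathrm{diag}(3/\nu_{k,1},\,3/\nu_{k,2},\,3/\nu_{k,3})-\mathbf 1\mathbf 1^\top.$$

Since $|w_i|\le\sqrt{2/3}$, the entries of $\nu_k$ lie in $[1/6,2]$. We have $S_k(w)\nu_k=0$. By interlacing, the other two eigenvalues of $S_k(w)$ are at least $1$.

Let $d'=d-m+2$ and $\lambda=4s^2/d'$. Draw the $3\times d'$ cores independently, with i.i.d. $\mathcal N(0,\lambda S_k(w))$ columns. With probability at least $39/40$, all cores have second singular value at least $s$.

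The $k$-th column space is $\nu_k^\perp$, so the shared projector is $I-\mathbf 1\mathbf 1^\top/3-ww^\top$. The unique directions for odd and even $k$ make an angle with cosine $(3-6\theta)/(3+6\theta)\le1-3\theta$. The sum of their projectors therefore has norm at most $2-3\theta$. There are $\lfloor K/2\rfloor\ge K/3$ disjoint odd-even pairs, so (5) holds.

Take $w_0,w_1$ at angle $\arcsin\beta$, so that the shared projectors are at distance $\beta$. The matrix $\lambda(S_k(w_0)-S_k(w_1))$ is diagonal and has norm at most $C\lambda\sqrt\theta\,\beta$. This is at most $\delta$ for $\beta=1\wedge c\delta d/(s^2\sqrt\theta)$.

Write this diagonal matrix as $D_{k,1}-D_{k,0}$, its positive part minus its negative part. Under $\pi_j$, use $w_j$ and give each core column the noise covariance $I+D_{k,j}$. The observed core columns are independent centered Gaussians with covariance $\lambda S_k(w_j)+I+D_{k,j}$, which does not depend on $j$. Thus $\mathbb P_0=\mathbb P_1$ and $\mathcal M_\delta\gtrsim\beta$.

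### B.3 The terms that decrease with $K$

Here all noise variances equal one. Write $I_m=[U\ Z]$, where $U$ has $r$ columns and $Z$ has $r'$. For a rotation $R$ of $\mathbb R^m$, let the first $m+n'$ rows of $A_k^\star$ be

$$X_k^R=\binom{G_k}{\tau H_k(RZ)^\top G_k},\qquad H_k\ \text{i.i.d. uniform on }\mathcal O^{n'\times r'}. \tag{13}$$

For part (a), take $G_k=s[I_m\ 0]\in\mathbb R^{m\times d}$. For parts (b) and (c), draw the $G_k$ independently with i.i.d. $\mathcal N(0,\lambda)$ entries, where $\lambda=4s^2/d$, and put

$$g=\frac{d\lambda^2}{1+\lambda}\asymp\omega^{-2}.$$

The shared subspace is spanned by $\binom{RU}0$, the unique one by $\binom{RZ}{\tau H_k}$, and $\sigma_m(X_k^R)\ge\sigma_m(G_k)$. So property 1 holds. The prior $\pi_0$ has $R=I$.

Below, $\alpha\in(0,\pi/4]$. We use that the unit sphere of $\mathbb R^\ell$ contains a $1/2$-separated set with at least $e^{c\ell}$ points.

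**Moving the shared subspace outward.** Let $u$ be the first coordinate vector, which is shared under $\pi_0$. Let $x$ range over a separated set of unit vectors supported on $n'$ unused rows. Rotate all signals of $\pi_0$ by the angle $\alpha$ in the plane of $u$ and $x$.

The resulting projector maps $u$ to $\cos^2\alpha\,u+\sin\alpha\cos\alpha\,x$, so property 2 holds with $\beta=\alpha/4$. Only the rows along $u$ and $x$ change, and they are independent of the other rows. The divergence per matrix is at most $s^2\alpha^2/2$ for deterministic $G_k$. For Gaussian $G_k$ it equals $(g/2)\sin^2\alpha$.

We may therefore take $\alpha=c(1\wedge s^{-1}\sqrt{n/K})$ in (a), and $\alpha=c(1\wedge\omega\sqrt{n/K})$ in (b).

**Rotating shared into unique directions.** For unit vectors $x\in\mathbb R^r$ and $y\in\mathbb R^{r'}$, let $R$ rotate $Ux$ toward $Zy$ by the angle $\alpha$. Fix the vector of smaller dimension, and let the other range over a separated set. Then $\log(M+1)\gtrsim m$. Since $Z^\top(RUU^\top R^\top)U=\sin\alpha\cos\alpha\,yx^\top$, property 2 again holds with $\beta=\alpha/4$.

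For deterministic $G_k$, conditioning on $H_k$ bounds the divergence per matrix by $\frac12s^2\tau^2\|RZ-Z\|_{\rm F}^2\lesssim s^2\theta\alpha^2$. The choice $\alpha=c(1\wedge s^{-1}\sqrt{m/(K\theta)})$ completes (a).

For Gaussian $G_k$ we use the following lemma, proved in Section B.5.

**Lemma 5.** *Let $\mathbb P^R$ be the law of one observed matrix under (13), with Gaussian $G_k$ and $R$ as above. Then*

$$\mathrm{KL}(\mathbb P^R\|\mathbb P^I)\lesssim\alpha^2\min\{\theta g,\ \theta^2(g^2/n+g)\}.$$

The first bound permits $\alpha=c(1\wedge\omega\sqrt{m/(K\theta)})$, which completes (b). If $n\omega^2\le1$, then $g\lesssim g^2/n$. The second bound then permits $\alpha=c(1\wedge\omega^2\theta^{-1}\sqrt{nm/K})$, which proves (c). $\square$

### B.4 Proof of Lemma 4

Form $\lfloor K/2\rfloor\ge K/3$ disjoint pairs of indices. Call a pair $(k,l)$ good if $H_k^\top H_k\succeq0.99I$, $H_l^\top H_l\succeq0.99I$ and $\|H_k^\top H_l\|\le0.01$.

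We have $\mathbb E\|H_k^\top H_l\|\lesssim\sqrt{\ell/n'}$, and in the Gaussian case $\mathrm{Var}\|H_k\|^2=2/n'$. For large $C_0$, a pair is therefore bad with probability at most $1/200$. By Markov's inequality, with probability at least $39/40$, at least four fifths of the pairs are good.

For a good pair, the cosine of the smallest principal angle is at most

$$\frac{1+0.01\tau^2}{1+0.99\tau^2}\le1-3.9\,\theta.$$

So the sum of the two projectors has norm at most $2-3.9\theta$. The sum of all $K$ projectors then has norm at most $K-\frac45\cdot\frac K3\cdot3.9\theta\le K(1-\theta)$. $\square$

### B.5 Proof of Lemma 5

Drop the index $k$ and the rows that contain only noise. Put $X=X^I$ and $A=X+E$. Denote the upper and lower blocks of $A$ by $A_{(1)}$ and $A_{(2)}$.

**Reduction to a posterior mean.** The log-density of $A$ relative to the law of $E$ is

$$\psi(y)=\log\mathbb E\exp\big(\langle y,X\rangle-\|X\|_{\rm F}^2/2\big).$$

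This function is convex, and $\nabla\psi(A)=\mathbb E[X\mid A]$. Let $\bar R=\mathrm{diag}(R,I)$. Since $RG$ has the law of $G$, the matrix $X^R+E$ has the law of $\bar RA$, and its log-density is $\psi(\bar R^\top y)$. Therefore

$$\mathrm{KL}(\mathbb P^R\|\mathbb P^I)=\mathbb E\psi(X+E)-\mathbb E\psi(X^R+E)\le\mathbb E\langle\nabla\psi(A),X-X^R\rangle=\langle Z-RZ,\Upsilon\rangle,$$

where

$$\Upsilon=\tau\,\mathbb E[G\widehat Y^\top H],\qquad\widehat Y=\mathbb E[\tau HZ^\top G\mid A].$$

Let $O=\mathrm{diag}(O_1,O_2)$, with orthogonal blocks of sizes $r$ and $r'$. The substitution $(G,E_{(1)},H)\mapsto(OG,OE_{(1)},HO_2^\top)$ preserves the joint law and leaves $\widehat Y$ unchanged. So $\Upsilon=O\Upsilon O_2^\top$ for all such $O$, which forces $\Upsilon=\mu Z$ for a scalar $\mu$. Taking the inner product with $Z$ identifies $\mu$, and we obtain

$$\mathrm{KL}(\mathbb P^R\|\mathbb P^I)\le\mu(1-\cos\alpha),\qquad\mu=\mathbb E\|\widehat Y\|_{\rm F}^2/r'. \tag{14}$$

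**The first bound.** Put $A_0=Z^\top A_{(1)}$, $\widehat H=\mathbb E[H\mid A]$ and $\chi=\lambda/(1+\lambda)$. The entries of $A_0$ are i.i.d. $\mathcal N(0,1+\lambda)$, and $g=\chi^2d(1+\lambda)$. Gaussian conditioning gives

$$\mathbb E[Z^\top G\mid A,H]=\frac{\lambda}{1+\lambda(1+\tau^2)}\big(A_0+\tau H^\top A_{(2)}\big).$$

Also $\mathbb E\|H^\top A_{(2)}\|_{\rm F}^2=r'd(1+\tau^2\lambda)$. The tower property and Jensen's inequality give

$$r'\mu\le2\tau^2\chi^2\,\mathbb E\|\widehat HA_0\|_{\rm F}^2+4\tau^4r'g. \tag{15}$$

Since $\|\widehat H\|\le1$, it follows that $\mu\lesssim\theta g$.

**The second bound.** By concentration on the special orthogonal group [Ver18, Section 5.2], $\langle S,H\rangle$ is sub-Gaussian with variance proxy $C\|S\|_{\rm F}^2/n$ for each fixed $S$. The variational formula for relative entropy then gives

$$\|\widehat H\|_{\rm F}^2\le\frac Cn\,\mathrm{KL}\big(\mathrm{law}(H\mid A)\,\big\|\,\mathrm{law}(H)\big).$$

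The matrix $H$ is independent of $A_{(1)}$. So, given $A_{(1)}$, the expectation of this divergence is the mutual information between $H$ and $A_{(2)}$. It is at most the average divergence of $\mathrm{law}(A_{(2)}\mid A_{(1)},H)$ from the standard Gaussian law.

That conditional law is Gaussian with mean $\tau\chi HA_0$, and its columns are independent with covariance $I+\tau^2\chi HH^\top$. Hence

$$\mathbb E\big[\|\widehat H\|_{\rm F}^2\mid A_{(1)}\big]\lesssim\frac{\tau^2\chi^2\|A_0\|_{\rm F}^2+\tau^4\chi^2r'd}{n}.$$

Multiply by $\|A_0\|^2$ and take expectations. Using $\|A_0\|_{\rm F}^2\le r'\|A_0\|^2$ and $\mathbb E\|A_0\|^4\lesssim d^2(1+\lambda)^2$, we find

$$\mathbb E\|\widehat HA_0\|_{\rm F}^2\lesssim\tau^2\chi^2r'd^2(1+\lambda)^2/n.$$

Now (15) gives $\mu\lesssim\theta^2(g^2/n+g)$, and (14) finishes the proof. $\square$

## C Proof of Theorem 3

We keep the notation of Appendix A, with $\sigma_{\min}=1$. Put $\bar L=L+\theta P\succeq\theta I$. Subscripts $1$ and $2$ now refer to blocks along $\mathcal S$ and $\mathcal S^\perp$. The matrix $\bar L$ is block diagonal, and $\bar L_{22}\succeq I/2$. For a complex matrix $\Delta$ with $\|\Delta\|<1/2$, define

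$$\Gamma=\bar L_{11}^{-1/2}\big[\Delta_{11}-\Delta_{12}(\bar L_{22}+\Delta_{22})^{-1}\Delta_{21}\big]\bar L_{11}^{-1/2}. \tag{16}$$

The following deterministic lemma is proved in Section C.1.

**Lemma 6.** *If $\widehat L=L+\Delta$ and $\|\Delta\|\vee\|\Gamma\|\le\rho\le1/4$, then Algorithm 2 satisfies $\|\widehat P-P\|\le C\rho$.*

Fix $t\ge1$ and put $n_t=n+t$ and $m_t=m+t$. Define

$$b=\delta\sigma^2\Big(\frac{n_t}\theta+\frac d{\sqrt\theta}\Big),\qquad\rho_t=\omega\sqrt{\frac{n_t}K+\frac{m_t}{K\theta}}+\frac{\omega^2}\theta\sqrt{\frac{n_tm_t}K}+b.$$

We show that, for a small universal $c_1$,

$$n_t\omega^2\le c_1\quad\Longrightarrow\quad\mathbb P\big(\|\widehat P-P\|>C\rho_t\big)\le Ce^{-t}. \tag{17}$$

Since the error is at most one, we may assume that $\rho_t$ is below a small constant.

**Step 1: splitting the noise.** We may write $E_k=E_k^0+E_k^1$, with independent Gaussian summands of covariances $\Omega_k^0$ and $\Omega_k-\Omega_k^0\preceq\delta\sigma^2I$. For $\zeta\in\mathbb C$, let $F^\zeta$ be the collection of matrices

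$$F_k^\zeta=\zeta(E_k^0+iE_k')+E_k^1.$$

The algorithm sees the noise $F^1$. For $|\zeta|=1$, the collection $F^\zeta$ has the same law as $F^1$. For every $\zeta$, the mean $\mathbb E[F_k^\zeta F_k^{\zeta\top}]=\mathbb E[E_k^1E_k^{1\top}]$ has norm at most $\delta\sigma^2d$.

For any collection $F$ of complex matrices, set $z_k(F)=(F_kV_k,F_kF_k^\top)$. Put $\varepsilon=C(\omega\sqrt{n_t}+\delta\sigma^2d)$, which is below a small constant, and let

$$\mathcal G=\big\{F:\ |z_k(F)|\le\varepsilon\ \text{ and }\ \|F_k\|\le C\sigma\sqrt{n_t+d}\ \text{ for all }k\big\}.$$

Apply (11), with $u=t+\log K\le n_t$, to the vertical stack of $E_k^0,E_k',E_k^1$. Apply it also to $E_k^1$ alone, whose noise level is $\sqrt\delta\,\sigma$. A union bound over $k$ gives an event $\mathcal E$ of probability at least $1-2e^{-t}$. On $\mathcal E$ we have $F^\zeta\in\mathcal G$ for all $|\zeta|\le1$, and

$$\|E_k^1V_k\|^2\lesssim b\,\theta,\qquad\|E_k^1E_k^{1\top}\|\lesssim b\sqrt\theta\qquad\text{for all }k. \tag{18}$$

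For $F\in\mathcal G$, let $\Pi_k(F)$ be the projector of Lemma 2 for $M=A_k^\star$ and $z=z_k(F)$. Let

$$\Delta(F)=-\frac1K\sum_k\big(\Pi_k(F)-P_k\big)=O(\varepsilon),$$

and define $\Gamma(F)$ by (16). On $\mathcal E$, the algorithm has $\widehat L=L+\Delta(F^1)$.

**Step 2: Lipschitz bounds.** Let $F,F'\in\mathcal G$ and put $\ell_k=(\omega/\sigma)\|F_k-F_k'\|_{\rm F}$. Since $\omega/\sigma=1+\sigma\sqrt d$ and $\sigma\sqrt{n_t}\le1$, we have $|z_k(F)-z_k(F')|\lesssim\ell_k$.

The remainder in (9) is holomorphic and is $O(\varepsilon^2)$ on the ball $|z|\le2\varepsilon$. By Cauchy's estimate, it is $C\varepsilon$-Lipschitz on the ball $|z|\le\varepsilon$. The linear part of (9) vanishes when multiplied by $P_k$ on both sides. So $X_k=\Pi_k(F)-\Pi_k(F')$ satisfies

$$\|X_k\|\lesssim\ell_k,\qquad\|P_kX_kP_k\|\lesssim\varepsilon\ell_k.$$

With $\ell^2=K^{-1}\sum_k\ell_k^2$, it follows that

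$$\|\Delta(F)-\Delta(F')\|\lesssim\ell,\qquad\|\Gamma(F)-\Gamma(F')\|\lesssim\Big(\frac1{\sqrt\theta}+\frac\varepsilon\theta\Big)\ell. \tag{19}$$

To see the second bound, write $X_k=Q_kX_k+P_kX_kQ_k+P_kX_kP_k$. By (8) with $S=\bar L^{-1/2}$, and by its transpose, the first two pieces contribute $O(\ell/\sqrt\theta)$. The third contributes $O(\varepsilon\ell/\theta)$. So does the second term in the bracket of (16), because $\Delta=O(\varepsilon)$.

**Step 3: removing the nominal noise.** On $\mathcal E$, the map $\zeta\mapsto\Gamma(F^\zeta)$ is holomorphic near the closed unit disc. Its value at $0$ therefore equals its average over the unit circle.

Fix real unit vectors $x,y\in\mathcal S$. Extend the real part of $x^\top\Gamma(\cdot)y$ from $\mathcal G$ to a function $f$ on all collections, keeping its Lipschitz constant. On $\mathcal E$,

$$\mathrm{Re}\ x^\top\big(\Gamma(F^1)-\Gamma(F^0)\big)y=\frac1{2\pi}\int_0^{2\pi}\big[f(F^1)-f(F^{e^{i\phi}})\big]\,d\phi. \tag{20}$$

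Viewed as a real vector, $F^1$ is Gaussian with covariance at most $2\sigma^2I$. Gaussian concentration and (19) give

$$\|f(F^1)-\mathbb Ef(F^1)\|_{\psi_2}\lesssim\frac\omega{\sqrt K}\Big(\frac1{\sqrt\theta}+\frac\varepsilon\theta\Big).$$

Each $F^{e^{i\phi}}$ has the law of $F^1$. By the triangle inequality, the right side of (20) obeys the same $\psi_2$ bound up to a factor two.

The imaginary part and the matrix $\Delta$ are treated in the same way. By the net argument, with probability at least $1-Ce^{-t}$, the event $\mathcal E$ holds and

$$\|\Delta(F^1)-\Delta(F^0)\|\lesssim\omega\sqrt{\frac{n_t}K},\qquad\|\Gamma(F^1)-\Gamma(F^0)\|\lesssim\omega\sqrt{\frac{m_t}K}\Big(\frac1{\sqrt\theta}+\frac\varepsilon\theta\Big).$$

Since $\varepsilon\lesssim\omega\sqrt{n_t}+b\sqrt\theta$ and $b\le1$, both bounds are at most $C\rho_t$.

**Step 4: the unmodelled noise.** It remains to treat $F^0=(E_k^1)_k$. By (18), $|z_k(F^0)|^2\lesssim b\theta$. Hence $\|\Delta(F^0)\|^2\lesssim b\theta$, and (9) gives

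$$\Pi_k(F^0)-P_k=B_k+B_k^\top+O(b\theta),\qquad B_k=Q_kE_k^1A_k^{\star+}+Q_k\cdot O(b\sqrt\theta).$$

Put $Z=K^{-1}\sum_kQ_kE_k^1A_k^{\star+}$. Using (8) once more,

$$\|\Delta(F^0)\|\le2\|Z\|+Cb,\qquad\|\Gamma(F^0)\|\le\frac2{\sqrt\theta}\big\|(\bar L^{-1/2}Z)_{11}\big\|+Cb.$$

Apply the first bound of (10) with $a_k=Q_kx$ and with $a_k=Q_k\bar L^{-1/2}x$. In both cases $v\le1$. By the net argument, with probability at least $1-Ce^{-t}$,

$$\|Z\|\lesssim\sigma\sqrt{n_t/K},\qquad\|(\bar L^{-1/2}Z)_{11}\|\lesssim\sigma\sqrt{m_t/K}.$$

Together with Step 3, this gives $\|\Delta(F^1)\|\vee\|\Gamma(F^1)\|\lesssim\rho_t$. Lemma 6 now proves (17).

**Step 5: the expectation.** Take $c_0=c_1/4$ and $t_0=c_1/\omega^2-n$, so that $t_0\ge n+c_1/(2\omega^2)$. We have $\rho_t\le2t\mathcal R_\delta$. Integrating (17) over $1\le t\le t_0$ gives

$$\mathbb E\|\widehat P-P\|\lesssim\mathcal R_\delta+e^{-t_0}.$$

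Finally, $e^{-t_0}\le K^{-1}e^{-c_1/(2\omega^2)}\lesssim\omega/K\le\mathcal R_\delta$. $\square$

### C.1 Proof of Lemma 6

We may assume that $\rho$ is below a small constant. Put $J=\widehat L+\theta P=\bar L+\Delta$. Then $\|J_{22}^{-1}\|\le4$. The Schur complement of $J_{22}$ is $\bar L_{11}^{1/2}(I+\Gamma)\bar L_{11}^{1/2}$, whose inverse is $\bar L_{11}^{-1}+O(\rho/\theta)$.

Since $\mathrm{col}(U^\star)\subseteq\mathcal S$ and $\bar LP=\theta P$, the block inversion formula gives

$$\|J^{-1}\|\lesssim1/\theta,\qquad\theta J^{-1}P=P+O(\rho). \tag{21}$$

For $u$ in the complex span of $U^\star$, put $x=\theta J^{-1}u$. Then $\widehat Lx=\theta P(u-x)$, so (21) gives $\|\widehat Lx\|\lesssim\theta\rho\|x\|$. These vectors form an $r$-dimensional space. The Courant–Fischer theorem therefore gives $\|\widehat L\widehat X\|\lesssim\theta\rho$. Using (21) again,

$$\widehat X=J^{-1}\widehat L\widehat X+\theta J^{-1}P\widehat X=P\widehat X+O(\rho).$$

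Thus $\|\widehat X\widehat X^*-P\|=\|Q\widehat X\|\lesssim\rho$, and the same bound holds for $\mathrm{Re}(\widehat X\widehat X^*)-P$. By Weyl's inequality, the symmetric matrix $\mathrm{Re}(\widehat X\widehat X^*)$ is within $C\rho$ of its leading rank-$r$ projector $\widehat P$. The triangle inequality completes the proof. $\square$
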